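# Semiparametric Efficiency from Prior Mass Alone: Extrapolating Risk-Sensitive Variational Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-sensitive variational Bayes (RSVB) chooses a decision by minimizing a variational approximation of the posterior entropic risk. Its optimality gap is known to be at most of the order of the contraction rate $\epsilon_n$, and the role of the risk sensitivity $\gamma$ was left open. We show that, when $\gamma$ is of order $n$, the prior and the variational family affect the RSVB value by only $O(\epsilon_n^2)$. An explicit alternating sum of $O(\log n)$ such values estimates the risk with an error equal to the sample mean of the efficient influence function plus $O(\epsilon_n^2\log^2 n)$. When $\epsilon_n\log n=o(n^{-1/4})$, this gives semiparametrically efficient estimates and asymptotically exact confidence intervals from evidence lower bounds alone. The only requirement on the prior and the family is the usual prior mass inequality, imposed along a least favourable path. No tests, entropy bounds, change-of-measure condition or estimated influence function are needed. We prove that no single $\gamma>0$ improves on $\epsilon_n$, and that no rule based on the posterior improves on $\epsilon_n^2$. We apply the results to a newsvendor problem with latent demand, to sparse regression, and to adaptive Gaussian process classification.

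## 1 Introduction

Consider the Bayesian decision problem
$$\min_{a\in\mathcal A}\ \frac1\gamma\log \mathbb E_{\Pi_n}\big[e^{\gamma R(a,\theta)}\big],\tag{SO}$$
where $R(a,\theta)$ is the risk of action $a$ in model $\theta$ and $\Pi_n$ is the posterior after $n$ observations. Jaiswal, Honnappa and Rao [11] made (SO) tractable by restricting its Donsker–Varadhan representation to a variational family. For fixed $\gamma$, they proved that the resulting RSVB decision has optimality gap $O_P(\epsilon_n)$, where $\epsilon_n$ is the contraction rate of the variational posterior. They left open how performance depends on $\gamma$, and whether the theory extends to latent variables.

In nonparametric problems, $\epsilon_n$ is much slower than the rate $n^{-1/2}$ at which a smooth risk can usually be estimated. Better computation does not repair this, because the exact posterior also carries the regularization bias of the prior. Standard adaptive priors can violate the semiparametric Bernstein–von Mises theorem [5, 20], and for many others it is unknown whether they satisfy it.

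We show that risk sensitivity removes this bias. The RSVB value is a difference of two optimized evidence lower bounds (ELBOs), divided by $\gamma$. The prior and the variational approximation move each ELBO by $O(n\epsilon_n^2)$, so at $\gamma\asymp n$ they move the value by only $O(\epsilon_n^2)$. Such a large $\gamma$ introduces a risk premium of constant size. But the premium is a smooth function of $\gamma/n$ that does not involve the prior, so it can be extrapolated away.

Our contributions are as follows.

1. We determine how the RSVB value depends on $\gamma$, up to an error $O(n\epsilon_n^2/\gamma)$. The bound is non-asymptotic and covers ELBOs with latent variables (Theorem 4.1).
2. We construct from these values an efficient estimator of the risk and a confidence interval (Theorem 4.2). The associated decision has optimality gap $n^{-1/2}+\epsilon_n^2$, up to logarithms (Theorem 4.3).
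3. We prove that the rate $\epsilon_n$ is sharp for RSVB with any single $\gamma>0$, and that $\epsilon_n^2$ is optimal among all rules based on the posterior (Theorems 5.1 and 5.2).
4. We verify the assumptions for mean-field approximations under Dirichlet, spike-and-slab and random-resolution wavelet priors. In each case the efficient influence function depends on the unknown design distribution, which the method never estimates.

Section 2 reviews related work, and Section 3 gives the method and assumptions. Section 4 contains the main results, Section 5 the lower bounds, and Section 6 the applications. All proofs are in the appendix.

## 2 Existing literature and our work

Contraction rates for variational posteriors are established in [1, 27] and extended to RSVB in [11]. These results bound the error of a functional by $\epsilon_n$. Loss-calibrated inference originates in [13], and parametric asymptotics for Bayesian risk optimization are given in [25]. Linear response [10] corrects variational covariances using infinitesimal tilts. It leaves the variational mean, and hence its bias, unchanged.

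The standard route to Bayesian efficiency, due to Castillo and Rousseau [5], studies (SO) at $\gamma\asymp\sqrt n$. It needs an integrated likelihood to be invariant under a shift up to a factor $1+o_P(1)$, also for fractional posteriors [15]. At $\gamma\asymp n$ we can tolerate a factor $e^{O(n\epsilon_n^2)}$, which is what prior mass provides.

Existing remedies for posterior bias use more information than we do:

- Ray and van der Vaart [19] build an estimated propensity score into the prior.
- Yiu et al. [26] add the efficient influence function to posterior draws, under an empirical process condition.
- Rosa [21] corrects the functional by a term computed from a differentiable prior density.
- Castillo et al. [4] design a prior and a variational family for target coordinates in sparse regression.

Frequentist automatic methods estimate the influence function or its Riesz representer [3, 6]. To our knowledge, no earlier result obtains efficient inference from an unmodified prior under a prior mass condition alone, even for the exact posterior.

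Several of our ingredients are known. Assumption 3.1 is the central condition of [7], applied to a tilted log-likelihood, and its use to control a marginal likelihood follows [12, 28]. The path in Proposition 4.2 is an empirical likelihood tilt [17]. The variance expansion of a robust objective appears in [14]. Finite differences of optimal values are used to estimate information in [16] and gradients in [22]. Our weights form a row of the Chebyshev differentiation matrix [23].

## 3 Problem Setup

Let $\xi_1,\dots,\xi_n$ be i.i.d. from $P_0=P_{\theta_0}$, in a dominated model $\{p_\theta:\theta\in\Theta\}$ with $p_0>0$ almost everywhere. Let $\Pi$ be a prior and $\mathcal Q$ a family of distributions on $\Theta$. The model, prior, family and actions may all depend on $n$.

### 3.1 Extrapolated risk-sensitive variational Bayes

Fix a temperature $\alpha\in[1/2,1]$, where $\alpha=1$ gives the ordinary posterior. Let $m(Q,\xi)$ be any function with
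$$m(Q,\xi)\le \mathbb E_Q\log p_\theta(\xi).$$
Equality gives the ordinary ELBO and is our default. The inequality allows for local latent variables that have been optimized out. Define the tilted ELBO
$$\mathcal L(a,s)=\sup_{Q\in\mathcal Q}\Big\{\alpha\sum_{i=1}^n m(Q,\xi_i)+\alpha ns\,\mathbb E_QR(a,\theta)-\mathrm{KL}(Q\|\Pi)\Big\}.$$
The supremum is over those $Q$ for which the expression is defined, and is assumed measurable. Write $\mathcal L(0)$ for its value at $s=0$, and set
$$\varrho(a,s)=\frac{\mathcal L(a,s)-\mathcal L(0)}{\alpha ns}.$$
For $\alpha=1$ and $\gamma=ns>0$, this is the RSVB objective of [11] plus a constant that does not depend on $a$. If $\mathcal Q$ contains all distributions, it is the objective in (SO).

> **Algorithm 1 (Extrapolated RSVB).** *Input:* a number of levels $k\ge1$ and a range $\bar s\ne0$.
>
> 1. Compute $\varrho(a,s_j)$ at $s_j=\bar s\sin^2(j\pi/2k)$, for $j=1,\dots,k$.
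> 2. Set $\displaystyle \hat R(a)=2\sum_{j=1}^{k-1}(-1)^{j+1}\varrho(a,s_j)+(-1)^{k+1}\varrho(a,s_k)$.
> 3. Return $\hat a\in\arg\min_a\hat R(a)$ and, for $k\ge2$, $\hat\sigma_a^2=2\{\varrho(a,s_1)-\hat R(a)\}/s_1$.

For $k=1$ this is RSVB. For $k=2$ it gives $\hat R(a)=2\varrho(a,\bar s/2)-\varrho(a,\bar s)$.

### 3.2 Notations and Definitions

We write $\mathbb E_0$ for expectation under $P_0$ and $\mathbb P_n$ for the sample mean. The squared Hellinger distance is $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and $\chi^2(P\|P')=\int(p-p')^2/p'$. Recall that $d_H^2\le\mathrm{KL}\le\chi^2$.

The *optimality gap* of an action $a$ is $R(a,\theta_0)-\min_{a'}R(a',\theta_0)$. Let $I$ be the closed interval with endpoints $0$ and $\bar s$. Throughout, $n\epsilon_n^2\ge1$.

### 3.3 Assumptions

**Assumption 3.1 (Least favourable path).** For each $a$ there are parameters $\theta_{a,s}$, $s\in I$, with $\theta_{a,0}=\theta_0$ and positive densities $p_{a,s}$, such that for all $\theta\in\Theta$,
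$$\mathbb E_0\big[(p_\theta/p_{a,s})^\alpha\big]\,e^{\alpha s\{R(a,\theta)-R(a,\theta_{a,s})\}}\le1 .$$

By Jensen's inequality, $\theta_{a,s}$ maximizes $sR(a,\theta)-\mathrm{KL}(P_0\|P_\theta)$. The path is used only in the analysis.

**Assumption 3.2 (Prior mass).** For each $a$ and $s\in I$ there is a non-random $Q\in\mathcal Q$ with
$$\frac{\mathrm{KL}(Q\|\Pi)}{\alpha n}+\mathbb E_0D\le\epsilon_n^2,$$
where
$$D(\xi)=\log p_{a,s}(\xi)-m(Q,\xi)+s\{R(a,\theta_{a,s})-\mathbb E_QR(a,\theta)\}.$$
The *strong form* of the assumption has $\log\mathbb E_0e^{D}$ in place of $\mathbb E_0D$.

At $s=0$ this is the standard condition of [1, 11, 27]. Proposition 4.1 reduces the case $s\neq0$ to the same condition with $\theta_{a,s}$ as the truth. This is our only assumption on $\Pi$ and $\mathcal Q$.

**Assumption 3.3 (Smooth path).** There are $r\ge2|\bar s|$ and $B>0$ with the following property. The maps $s\mapsto R(a,\theta_{a,s})$ and $s\mapsto\log(p_{a,s}/p_0)(\xi)$ extend to holomorphic functions $R_a(z)$ and $\Lambda_a(z,\xi)$ on $|z|<r$, and
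$$|R_a(z)|+|\Lambda_a(z,\xi)/z|\le M_a(\xi),\qquad \mathbb E_0e^{M_a/B}\le2 .$$

This concerns the dependence on the scalar $s$. It does not require $p_0$ or $\theta_0$ to be a smooth function.

## 4 Asymptotic Analysis of the Optimality Gaps

Define
$$G_a(s,\xi)=R(a,\theta_{a,s})+\frac1s\log\frac{p_{a,s}(\xi)}{p_0(\xi)} .$$
This function involves neither $\Pi$ nor $\mathcal Q$. For $s>0$, its mean is the distributionally robust risk $\sup_\theta\{R(a,\theta)-\mathrm{KL}(P_0\|P_\theta)/s\}$.

**Theorem 4.1.** Under Assumptions 3.1 and 3.2, for every $a$ and every nonzero $s\in I$,
$$\mathbb E_0\big|\varrho(a,s)-\mathbb P_nG_a(s,\cdot)\big|\le\frac{10\,\epsilon_n^2}{|s|}.$$
Under the strong form, for every $x>0$, the absolute difference is at most $(\epsilon_n^2+3x/n)/|s|$ with probability at least $1-4e^{-x}$.

Under Assumption 3.3, let $\psi_a=\partial_z\Lambda_a(0,\cdot)$ and $\sigma_a^2=\mathbb E_0\psi_a^2$. Then $G_a$ is holomorphic in its first argument, with $G_a(0,\cdot)=R(a,\theta_0)+\psi_a$. The next lemma identifies $\sigma_a^2$ as the efficiency bound, that is, the largest Cramér–Rao bound over one-dimensional submodels.

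**Lemma 4.1.** Under Assumptions 3.1 and 3.3, $\mathbb E_0\psi_a=0$ and $\mathbb E_0\,\partial_zG_a(0,\cdot)=\sigma_a^2/2$. Suppose that a submodel $t\mapsto\theta^t$ satisfies
$$\mathrm{KL}(P_0\|P_{\theta^t})=\tfrac12 \mathcal It^2+o(t^2),\qquad R(a,\theta^t)=R(a,\theta_0)+\dot Rt+o(t),$$
with $\mathcal I>0$. Then $\dot R^2/\mathcal I\le\sigma_a^2$. Along the path $\theta_{a,s}$ we have $\dot R=\mathcal I=\sigma_a^2$, so the bound is attained.

We can now describe the dependence on $\gamma=\alpha ns$.

**Corollary 4.1.** Under Assumptions 3.1–3.3, with $C$ depending only on $B$ and $r$,
$$\mathbb E_0\Big|\varrho(a,s)-R(a,\theta_0)-\mathbb P_n\psi_a-\frac{s\sigma_a^2}{2}\Big|\le\frac{10\epsilon_n^2}{|s|}+C\Big(s^2+\frac{|s|}{\sqrt n}\Big).$$

Thus, for $n\epsilon_n\ll\gamma\ll n$, the risk premium is governed by the efficient variance, however badly the variational posterior itself estimates that variance. Our main result removes the premium.

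**Theorem 4.2.** Suppose that Assumptions 3.1–3.3 hold.

(i) For every $a$, $n$ and $k$,
$$\mathbb E_0\big|\hat R(a)-R(a,\theta_0)-\mathbb P_n\psi_a\big|\le\frac{40k^2\epsilon_n^2}{|\bar s|}+4kB\Big(\frac{|\bar s|}r\Big)^k .$$
The last term can be dropped if $G_a(\cdot,\xi)$ is a polynomial of degree less than $k$.

(ii) Let $\bar s,r,B$ be fixed and $k=\lceil\log_2n\rceil$. Then the bound in (i) is $O(\epsilon_n^2\log^2n)$. If this is $o(n^{-1/2})$ and $\sigma_a$ is bounded away from zero, then $\hat\sigma_a^2/\sigma_a^2\to1$ in probability and
$$\sqrt n\,\{\hat R(a)-R(a,\theta_0)\}/\hat\sigma_a\ \rightsquigarrow\ N(0,1).$$

**Theorem 4.3.** Suppose that Assumptions 3.1–3.3 hold, with Assumption 3.2 in the strong form, and that $|\mathcal A|=N$. Let $\delta\in(0,1)$, and suppose $x=\log(7Nk/\delta)\le n$. With probability at least $1-\delta$,
$$\max_a\big|\hat R(a)-R(a,\theta_0)-\mathbb P_n\psi_a\big|\le\Delta:=\frac{4k^2}{|\bar s|}\Big(\epsilon_n^2+\frac{3x}n\Big)+8kB\Big(\frac{|\bar s|}r\Big)^k,$$
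and the optimality gap of $\hat a$ is at most $2\Delta+CB\sqrt{x/n}$, for a universal constant $C$. The last term of $\Delta$ can again be dropped in the polynomial case.

If $\mathcal A$ is a compact subset of a Euclidean space and $R(\cdot,\theta_0)$ is Lipschitz, the theorem applies to a $1/n$-net, with $\log N\lesssim\log n$.

Exact optimization is unnecessary. Computing each $\mathcal L(a,s_j)$ and $\mathcal L(0)$ to within $O(n\epsilon_n^2)$ changes only the constants. If $r$ is unknown, the choice $|\bar s|=1/\log n$ costs one more logarithm in the rate.

### 4.1 Verifying the assumptions

The first condition below is the first-order optimality condition for the path.

**Proposition 4.1.** Suppose that $1/2\le p_0/p_{a,s}\le2$ and, for all $\theta\in\Theta$ and $s\in I$,
$$\big|\mathbb E_0[p_\theta/p_{a,s}]-1+s\{R(a,\theta)-R(a,\theta_{a,s})\}\big|\le L|s|\,d_H^2(p_\theta,p_{a,s}).\tag{4.1}$$
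Then Assumption 3.1 holds if $2\alpha L|\bar s|\le1-\alpha$. In particular, it holds with $\alpha=1$ when $L=0$. For the ordinary ELBO and every $Q$,
$$\mathbb E_0D\le(2+L|s|)\,\mathbb E_Q\mathrm{KL}(P_{a,s}\|P_\theta),\qquad \log\mathbb E_0e^D\le(2+L|s|)\,\mathbb E_Q\chi^2(P_{a,s}\|P_\theta).$$

The next result produces such a path for general smooth functionals of a density. Let the dominating measure be finite. Let $\mathbb B$ be a complex Banach algebra of bounded measurable functions that contains the constants and whose norm dominates the supremum norm. Hölder spaces are examples.

**Proposition 4.2.** Fix $a$ and write $R=R(a,\cdot)$. Suppose that $p_0\in\mathbb B$, that $\inf p_0>0$, and that $\Theta$ is a set of densities containing all densities in a neighbourhood $U\subset\mathbb B$ of $p_0$. Suppose that $R$ extends holomorphically to $U$. Suppose also that there is a holomorphic map $f\mapsto\varphi_f$ from $U$ to $\mathbb B$, real on real functions, with $\int f\varphi_f=0$ and
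$$\Big|R(p)-R(f)-\int p\,\varphi_f\Big|\le L\,d_H^2(p,f)\quad\text{for all densities }f\in U,\ p\in\Theta .$$
Then, for small $|\bar s|$, the hypotheses of Proposition 4.1 and Assumption 3.3 hold. The path is bounded in $\mathbb B$ and bounded away from zero.

For an expected loss $R(p)=\int\ell\,p$ with $\ell\in\mathbb B$, take $\varphi_f=\ell-\int\ell f/\int f$ and $L=0$. For $R(p)=\int p^2$ on the densities bounded by $K>\sup p_0$, take $\varphi_f=2(f-\int f^2/\int f)$ and $L=4K$. Since the path stays in a ball of $\mathbb B$, prior mass bounds proved for densities of the same smoothness as $p_0$ apply to it.

For binary responses the path is explicit. Let $\xi=(Y,Z)$, where $Y\sim\nu$ and $Z\mid Y\sim\mathrm{Bernoulli}(\eta(Y))$. Define
$$\Upsilon(u,t)=\frac{2u}{1-t+\sqrt{(1-t)^2+4tu}} .$$

**Proposition 4.3.** Let $0<\eta_0<1$ and $R(a,\eta)=b_a+\int w_a\eta\,d\nu$, with $|b_a|\le W$ and $\|w_a\|_\infty\le W$. Let $|\bar s|\le1/(16W)$, and suppose that the model contains $\eta_{a,s}=\Upsilon(\eta_0,sw_a)$ for $s\in I$. Then the hypotheses of Proposition 4.1 hold with $L=0$. Assumption 3.3 holds with $r=1/(8W)$ and $B$ depending only on $W$, and
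$$\psi_a=w_a(Y)\{Z-\eta_0(Y)\}.$$

## 5 Special Cases and Lower Bounds

### 5.1 A fixed number of levels

For fixed $k$, choosing $|\bar s|\asymp\epsilon_n^{2/(k+1)}$ in Theorem 4.2 gives the error
$$n^{-1/2}+\epsilon_n^{2k/(k+1)} .$$
One level recovers the rate $\epsilon_n$ of [11], and two levels already give $\epsilon_n^{4/3}$. The next theorem shows that one level cannot do better, even with a standard prior and the exact posterior.

**Theorem 5.1.** Let $\xi_i\sim N(\theta,I_n)$. Give the coordinates of $\theta$ independent priors $(1-n^{-1})\delta_0+n^{-1}N(0,1)$, and let $\mathcal Q$ contain all product distributions. Let $q\ge1$ be an integer with $\epsilon^2=q\log n/n\to0$.

There are a parameter $\theta_0$ and a problem with two actions such that Assumptions 3.1–3.3 hold with $\alpha=1$ and $\epsilon_n\asymp\epsilon$, and such that, with probability tending to one:

(i) naive variational Bayes, and RSVB for every $\gamma>0$ simultaneously, have optimality gap $\epsilon/4$;

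(ii) Algorithm 1 with $k=2$ and $\bar s=1/2$ chooses the optimal action.

Part (i) includes loss-calibrated variational Bayes, which is the case $\gamma=1$.

### 5.2 Arbitrary rules based on the posterior

With the ordinary ELBO and $\alpha=1$, Algorithm 1 uses the data and the prior only through $\Pi_n$. Among such rules its rate is optimal up to logarithms.

**Theorem 5.2.** Let $n\ge4$ and $\log n/n\le\epsilon^2\le1/4$. Let $\xi_i\sim N(\theta,1)$ and $R(a,\theta)=a\theta$ for $a=\pm1$, and let $\mathcal Q$ contain all distributions. There are two pairs $(\Pi,\theta_0)$ that satisfy Assumptions 3.1–3.3 with $\alpha=1$ and $\epsilon_n=2\epsilon$, and have the following property. For every possibly randomized rule that is a function of $\Pi_n$, one of the two pairs gives an optimality gap of $2\epsilon^2$ with probability at least $1/2$.

## 6 Applications

### 6.1 Newsvendor model with latent demand

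A retailer stocks $Y\in[0,1]$ and records only $Z=\mathbf 1\{\zeta\le Y\}$. The demand $\zeta\ge0$ is independent of $Y$ and has distribution function $F$. With overage and underage costs $c_o,c_u>0$, the expected cost of ordering $a$, relative to ordering nothing, is
$$R(a,F)=\int_0^a\{(c_o+c_u)F(y)-c_u\}\,dy .$$
Assume that $c\le F_0\le1-c$ and $c\le F_0'\le1/c$ on $[0,1]$, for some $c>0$. Assume also that $Y$ has an unknown Lipschitz density $g\ge c$.

Take $J\asymp(n/\log n)^{1/3}$ and $\mathcal A=\{0,1/J,\dots,1\}$. Under the prior, demand has atoms at $0,1/J,\dots,(J-1)/J$ and $2$, with weights $\omega\sim\mathrm{Dirichlet}(1,\dots,1)$. We use the mean-field approximation with a Dirichlet factor for $\omega$ and a categorical factor for each latent demand. Optimizing the latter gives
$$m(Q,\xi)=\log\sum_{j\text{ compatible with }\xi}\exp(\mathbb E_Q\log\omega_j),$$
which is at most $\mathbb E_Q\log p_\omega(\xi)$ by Jensen's inequality.

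**Theorem 6.1.** Let $\alpha=1$ and $k=\lceil\log_2n\rceil$, and let $\bar s<0$ be fixed and small enough. Then
$$\max_{a\in\mathcal A}\Big|\hat R(a)-R(a,F_0)-(c_o+c_u)\,\mathbb P_n\frac{\mathbf 1\{Y<a\}\{Z-F_0(Y)\}}{g(Y)}\Big|=O_P\big(n^{-2/3}\log^{8/3}n\big).$$
The normal limit in Theorem 4.2(ii) holds for actions bounded away from $0$.

The levels here are negative because the explicit path is monotone only for that sign.

### 6.2 Sparse linear regression

Let $\xi=(X,Z)$ with $Z=X^\top\theta+e$, where $e\sim N(0,1)$ is independent of $X\sim N(0,\Sigma)$ in $\mathbb R^p$, and $p\ge n$. The matrix $\Sigma$ is unknown, with eigenvalues in $[1/K,K]$, and $\|\theta_0\|\le1$. Actions are unit vectors, and $R(a,\theta)$ is $a^\top\theta$ truncated to $[-2,2]$. Let $q$ bound the size of $\operatorname{supp}\theta_0\cup\operatorname{supp}(\Sigma^{-1}a)$ for all $a$.

Give the coordinates independent priors $(1-p^{-1})\delta_0+p^{-1}N(0,1)$. Let $\mathcal Q$ consist of products of mixtures of $\delta_0$ and a Gaussian, as in [18].

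**Theorem 6.2.** Let $\alpha=1/2$, $k=2$ and $\bar s=1/(4K)$. For $n^2\ge2K$,
$$\mathbb E_0\big|\hat R(a)-a^\top\theta_0-\mathbb P_n(e\,X^\top\Sigma^{-1}a)\big|\le C_K\,\frac{q\log p}{n}.$$
If $q\log p=o(\sqrt n)$, then $\sqrt n\{\hat R(a)-a^\top\theta_0\}/\hat\sigma_a\rightsquigarrow N(0,1)$.

Thus three mean-field ELBO values reproduce the expansion of the debiased lasso [8], without estimating $\Sigma^{-1}$. The order $q\log p/n$ is known to be unavoidable for coordinates when $\Sigma$ is unknown [2].

### 6.3 Gaussian process classification

Let $Y\in[0,1]^d$ have an unknown law $\nu$, and let $\eta=\Psi(\theta)$, where $\Psi$ is the logistic function. An action is a randomized classifier $a:[0,1]^d\to[0,1]$, to be used on a known target population $\lambda\ll\nu$. With error costs $c_+$ and $c_-$,
$$R(a,\theta)=\int\{c_+a(1-\eta)+c_-(1-a)\eta\}\,d\lambda .$$
This has the form of Proposition 4.3, with $w_a=\{c_-(1-a)-c_+a\}\,d\lambda/d\nu$. The example in [11] is the case $\lambda=\nu$, with $a\equiv0$ or $a\equiv1$. Assume that $\theta_0$ and the $w_a$ lie in a fixed ball of the Hölder space $C^\beta$.

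Fix an orthonormal wavelet basis on $[0,1]^d$ of regularity greater than $\beta$. The prior draws a resolution $J$ with probability proportional to $\exp(-2^{Jd})$, and gives the coefficients up to that resolution independent $N(0,1)$ laws. A member of $\mathcal Q$ selects one resolution and a product of Gaussians.

**Theorem 6.3.** Let $\alpha=1$ and $k=\lceil\log_2n\rceil$, and let $\bar s>0$ be fixed and small enough.

(i) For this prior and family, Assumptions 3.1–3.3 hold, in the strong form, with $\epsilon_n\asymp(\log n/n)^{\beta/(2\beta+d)}$. Hence, for every $\beta>d/2$, the estimator $\hat R(a)$ is efficient and the optimality gap over a fixed finite $\mathcal A$ is $O_P(n^{-1/2})$. The interval of Theorem 4.2(ii) is asymptotically exact when $\sigma_a>0$.

(ii) For the exact posterior under any prior, the same assumptions hold with $\epsilon_n\asymp\epsilon$ whenever $n^{-1/2}\le\epsilon\le1$ and $\Pi(\|\theta-\theta_{a,s}\|_\infty\le\epsilon)\ge e^{-n\epsilon^2}$ for all $a$ and $s\in I$. The functions $\theta_{a,s}$ lie in a fixed ball of $C^\beta$.

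The procedure in (i) does not use the value of $\beta$. Random truncation priors of this type are standard counterexamples to the Bernstein–von Mises theorem in density estimation [5, 20]. The condition in (ii) is the small-ball estimate used to prove contraction rates for Gaussian process priors [24].

## 7 Conclusion

Prior mass along a least favourable path suffices for efficient inference, provided that the posterior is read through its entropic risk at large $\gamma$. The same holds for every variational family that satisfies the matching approximation bound.

The results have limits. The rate $\epsilon_n$ reflects the less regular of $\theta_0$ and the influence function, so the method is not doubly robust, unlike [26]. For nonlinear risks, and in Section 6.2, we use a temperature $\alpha<1$, although this costs no efficiency. We do not provide an algorithm that reaches the required ELBO accuracy in nonconvex problems. Finally, we do not know whether the factor $\log^2n$ can be removed in general.

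## A Proofs

We suppress the action $a$ when it is fixed. We write $\theta_s$ and $p_s$ for the path, and $\Delta R=R(a,\theta)-R(a,\theta_s)$.

### A.1 Proof of Theorem 4.1

Let
$$T(a,s)=\frac{\mathcal L(a,s)}{\alpha n}-\mathbb P_n\log p_s-sR(a,\theta_s),$$
and write $T(0)$ for its value at $s=0$. By definition,
$$s\{\varrho(a,s)-\mathbb P_nG_a(s,\cdot)\}=T(a,s)-T(0).\tag{A.1}$$

*Upper bound.* Since $m(Q,\xi)\le\mathbb E_Q\log p_\theta(\xi)$, the Donsker–Varadhan inequality gives
$$e^{\alpha nT(a,s)}\le\int\prod_{i=1}^n\Big\{\Big(\frac{p_\theta}{p_s}(\xi_i)\Big)^\alpha e^{\alpha s\Delta R}\Big\}\,d\Pi(\theta).$$
By Tonelli's theorem, independence and Assumption 3.1, the right side has mean at most one. As $\alpha\ge1/2$, it follows that $\mathbb E_0T_+\le2/n$ and $P(T>2x/n)\le e^{-x}$.

*Lower bound.* Inserting the distribution $Q$ of Assumption 3.2 gives
$$T(a,s)\ge-\frac{\mathrm{KL}(Q\|\Pi)}{\alpha n}-\mathbb P_nD .$$
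Hence $\mathbb E_0T\ge-\epsilon_n^2$, and
$$\mathbb E_0|T|=2\mathbb E_0T_+-\mathbb E_0T\le4/n+\epsilon_n^2\le5\epsilon_n^2 .$$
Applying this to both terms of (A.1) proves the first claim.

Under the strong form, Markov's inequality gives $\mathbb P_nD\le\log\mathbb E_0e^D+x/n$ with probability at least $1-e^{-x}$. Thus, with probability at least $1-2e^{-x}$,
$$-\epsilon_n^2-x/n\le T(a,s)\le2x/n.\tag{A.2}$$
Two numbers in this interval differ by at most $\epsilon_n^2+3x/n$, which proves the second claim. ∎

### A.2 Proofs of Lemma 4.1 and Corollary 4.1

Since $|\Lambda(z,\cdot)|\le|z|M$, the function $\Phi(z)=\mathbb E_0\Lambda(z,\cdot)+zR_a(z)$ is holomorphic on $|z|<r$. Likewise, $\mathbb E_0e^{\Lambda(z,\cdot)}$ is holomorphic near $0$, and derivatives may be taken under both expectations.

The latter function equals one on $I$, and hence in a neighbourhood of $0$. Differentiating it twice gives
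$$\mathbb E_0\psi=0,\qquad \mathbb E_0\partial_z^2\Lambda(0,\cdot)=-\sigma^2 .$$

By Assumption 3.1 and Jensen's inequality,
$$sR(a,\theta)-\mathrm{KL}(P_0\|P_\theta)\le\Phi(s)\qquad(s\in I,\ \theta\in\Theta).\tag{A.3}$$
Taking $\theta=\theta_t$ gives $\Phi(s)\ge\Phi(t)+(s-t)R_a(t)$ for $s,t\in I$. Therefore $\Phi'=R_a$ in the interior of $I$, and hence on the whole disc.

This identity reads $\mathbb E_0\partial_z\Lambda(z,\cdot)+zR_a'(z)=0$. Differentiating at $0$ gives $R_a'(0)=\sigma^2$. Consequently
$$\mathbb E_0\partial_zG(0,\cdot)=\sigma^2-\frac{\sigma^2}2=\frac{\sigma^2}2,\qquad\Phi(s)=sR(a,\theta_0)+\frac{\sigma^2s^2}2+O(|s|^3).$$
Also $\mathrm{KL}(P_0\|P_{\theta_s})=-\mathbb E_0\Lambda(s,\cdot)=\sigma^2s^2/2+O(|s|^3)$. This proves the claims about the path.

For a general submodel, insert $\theta=\theta^t$ with $t=s\dot R/\mathcal I$ in (A.3). Dividing by $s^2$ and letting $s\to0$ in $I$ gives $\dot R^2/\mathcal I\le\sigma^2$. This proves the lemma.

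By Cauchy's estimates, the $j$th Taylor coefficient of $G(\cdot,\xi)$ has modulus at most $M(\xi)/r^j$. So, for $s\in I$, the Taylor polynomial of degree $k-1$ has remainder at most
$$2M(\xi)(|s|/r)^k.\tag{A.4}$$
The corollary follows from Theorem 4.1, from (A.4) with $k=2$, and from $\mathbb E_0|\mathbb P_n\partial_zG(0,\cdot)-\sigma^2/2|\le C/\sqrt n$. ∎

### A.3 Proofs of Theorems 4.2 and 4.3

Write $\hat R(a)=\sum_{j=1}^kc_j\varrho(a,s_j)$. We first show that
$$\sum_{j=1}^kc_jf(s_j)=f(0)\quad\text{for every polynomial } f \text{ of degree less than }k.\tag{A.5}$$
The function $\phi\mapsto f(\bar s(1-\cos\phi)/2)$ is a linear combination of $\cos(l\phi)$ with $0\le l<k$. For each such $l$,
$$\sum_{j=0}^{2k-1}(-1)^j\cos(lj\pi/k)=0,$$
because $-e^{il\pi/k}$ is a $2k$th root of unity other than $1$. Pairing $j$ with $2k-j$ gives (A.5).

Next, $\sin(j\pi/2k)\ge j/k$ for $j\le k$. Hence
$$\sum_j|c_j|\le2k,\qquad\sum_j\frac{|c_j|}{|s_j|}\le\frac{2k^2}{|\bar s|}\sum_{j\ge1}j^{-2}\le\frac{4k^2}{|\bar s|}.\tag{A.6}$$
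Combining (A.4)–(A.6),
$$\big|\hat R(a)-R(a,\theta_0)-\mathbb P_n\psi_a\big|\le\sum_j|c_j|\,\big|\varrho(a,s_j)-\mathbb P_nG_a(s_j,\cdot)\big|+4k\Big(\frac{|\bar s|}r\Big)^k\mathbb P_nM_a.\tag{A.7}$$
The last term is absent in the polynomial case. Theorem 4.2(i) now follows from Theorem 4.1, (A.6) and $\mathbb E_0M_a\le B$.

For (ii), we have $(|\bar s|/r)^k\le1/n\le\epsilon_n^2$, which gives the stated order. Since $|\psi_a|\le M_a$, Lyapunov's central limit theorem applies to $\mathbb P_n\psi_a$. Also $|s_1|\asymp k^{-2}$. Theorem 4.1, part (i) and (A.4) therefore give
$$\hat\sigma_a^2=2\,\mathbb P_n\partial_zG_a(0,\cdot)+O_P(k^{-2})+O_P(k^4\epsilon_n^2).\tag{A.8}$$
By Lemma 4.1 this equals $\sigma_a^2+o_P(1)$. Slutsky's lemma completes the proof.

For Theorem 4.3, we impose the following bounds.

- We impose (A.2) for $T(0)$ and for all $Nk$ pairs $(a,s_j)$.
- We impose $\mathbb P_nM_a\le B(\log2+x/n)\le2B$ for each $a$. By Markov's inequality, each fails with probability at most $e^{-x}$.
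- We impose $|\mathbb P_n\psi_a|\le C'B\sqrt{x/n}$ for each $a$. By Bernstein's inequality and $x\le n$, each fails with probability at most $2e^{-x}$.

The total failure probability is at most $(2Nk+2+3N)e^{-x}\le\delta$. On the remaining event, (A.7) is at most $\Delta$ for all $a$. The optimality gap of $\hat a$ is at most $2\max_a|\hat R(a)-R(a,\theta_0)|$, which gives the second claim. ∎

### A.4 Proofs in Section 4.1

**Proof of Proposition 4.1.** Put $v=p_\theta/p_s$ and $d_H^2=d_H^2(p_\theta,p_s)$. For $\alpha\in[1/2,1]$, the weighted AM–GM inequality gives
$$v^\alpha\le(2\alpha-1)v+(2-2\alpha)\sqrt v=1+\alpha(v-1)-(1-\alpha)(\sqrt v-1)^2 .$$
Since $p_0\ge p_s/2$, we have $\mathbb E_0(\sqrt v-1)^2\ge d_H^2/2$. By (4.1),
$$\mathbb E_0v^\alpha\le1-\alpha s\Delta R+\{\alpha L|s|-(1-\alpha)/2\}d_H^2\le e^{-\alpha s\Delta R}.$$
This is Assumption 3.1.

Next, $D=\mathbb E_QD_\theta$ with $D_\theta=-\log v-s\Delta R$. By (4.1), $-s\Delta R\le\mathbb E_0v-1+L|s|d_H^2$. Using $p_0\le2p_s$, and $\log y\le y-1$ in the second line,
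$$\mathbb E_0D_\theta\le\mathbb E_0[v-1-\log v]+L|s|d_H^2\le(2+L|s|)\,\mathrm{KL}(P_{\theta_s}\|P_\theta),$$
$$\log\mathbb E_0e^{D_\theta}\le\mathbb E_0[v^{-1}+v-2]+L|s|d_H^2\le(2+L|s|)\,\chi^2(P_{\theta_s}\|P_\theta).$$
Both integrands in square brackets are nonnegative, which justifies the change of measure. Finally, average over $Q$. For the second bound, use $\log\mathbb E_0e^{\mathbb E_QD_\theta}\le\mathbb E_Q\log\mathbb E_0e^{D_\theta}$, which is Hölder's inequality. ∎

**Proof of Proposition 4.2.** On a small closed ball around $p_0$, the holomorphic map $f\mapsto f\varphi_f$ is bounded and Lipschitz. For $|z|<r$ with $r$ small, the map $f\mapsto p_0+zf\varphi_f$ is therefore a contraction of that ball, uniformly in $z$.

Its iterates started from $p_0$ are holomorphic in $z$, are real for real $z$, and converge uniformly. The fixed point $f_z$ inherits the first two properties, and satisfies
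$$p_0/f_z=1-z\varphi_{f_z}.$$
Since $\int f_z\varphi_{f_z}=0$, we have $\int f_z=1$. Shrinking $r$, we may assume that $|z\varphi_{f_z}|\le1/2$ and that $R(f_z)$ is bounded. For real $s$, the function $f_s$ is then a density bounded away from zero.

We have $\mathbb E_0[p/f_s]=1-s\int p\,\varphi_{f_s}$, so the assumed expansion of $R$ at $f_s$ gives (4.1). Also $\Lambda(z,\cdot)=-\log(1-z\varphi_{f_z})$ is holomorphic in $z$ and bounded by $C|z|$. This gives Assumption 3.3. ∎

**Proof of Proposition 4.3.** Let $u\in(0,1)$, and let $t$ be complex with $|t|\le1/8$. The radicand in $\Upsilon$ is within $17/64$ of $1$, so the denominator is within $1/2$ of $2$. Hence $\Upsilon$ is holomorphic in $t$ and $|\Upsilon|\le4/3$. It solves
$$\eta-u=t\eta(1-\eta).$$
For real $t\ne0$, this quadratic has a root in $(0,1)$, by a sign change. Its two roots sum to $-(1-t)/t$, which has modulus at least $7$. So the root in $(0,1)$ is $\Upsilon$.

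The equation gives $u/\eta=1-t(1-\eta)$ and $(1-u)/(1-\eta)=1+t\eta$. Therefore
$$p_0/p_s=1-s\,w_a(Y)\{Z-\eta_{a,s}(Y)\}\in[1/2,2].$$
Integrating against $p_\eta$ gives $\mathbb E_0[p_\eta/p_s]=1-s\int w_a(\eta-\eta_{a,s})\,d\nu$, which is (4.1) with $L=0$.

For $|z|<1/(8W)$, we have $|zw_a(Z-\eta_{a,z})|\le7/24$. So $\Lambda=-\log\{1-zw_a(Z-\eta_{a,z})\}$ is holomorphic, with $|\Lambda/z|\le5W$. Also $|R_a(z)|\le3W$. Differentiating $\Lambda$ at $0$ gives $\psi_a$. ∎

### A.5 Proofs of Theorems 5.1 and 5.2

Both proofs use the model $N(\theta,I)$ with $R(a,\theta)=u^\top\theta+b$, where $\|u\|\le1$ and $u^\top\theta_0+b$ is bounded. Take $\theta_s=\theta_0+su$, $\bar s=1/2$ and $r=1$. Then
$$\mathbb E_0[p_\theta/p_s]=e^{-su^\top(\theta-\theta_s)},\qquad G(z,\xi)=R(a,\theta_0)+u^\top(\xi-\theta_0)+\frac{z\|u\|^2}2 .$$
So Assumptions 3.1 and 3.3 hold with $\alpha=1$, and $G$ is affine in $z$. If $Q$ has mean $\theta_s$, then $D=\frac12\mathbb E_Q\|\theta-\theta_s\|^2$ is a constant.

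**Proof of Theorem 5.1.** Let $u$ have its first $q$ coordinates equal to $q^{-1/2}$ and the rest zero. Set
$$\theta_0=-\epsilon u/2,\qquad R(0,\theta)=0,\qquad R(1,\theta)=u^\top\theta+\epsilon/4 .$$
Action $1$ is optimal, by a margin of $\epsilon/4$.

Let $Q$ have factors $N(\theta_{s,j},n^{-2})$ for $j\le q$ and $\delta_0$ otherwise. Then $\mathrm{KL}(Q\|\Pi)\lesssim q\log n$ and $D=q/(2n^2)$. So Assumption 3.2 holds with $\epsilon_n\asymp\epsilon$. By Theorem 4.2(i), $\hat R(1)=-\epsilon/4+O_P(n^{-1/2}+\epsilon^2)$, and this error is $o_P(\epsilon)$. Since $\hat R(0)=0$, part (ii) follows.

For $j\le q$, the $j$th coordinate of $\sqrt n\,\mathbb P_n\xi$ is $x_j\sim N(-\frac12\sqrt{\log n},1)$. The posterior probability that $\theta_j\ne0$ is at most $2n^{-3/2}e^{x_j^2/2}$. Hence
$$\sqrt n\,|\mathbb E_{\Pi_n}\theta_j|\le|x_j|\Big(2n^{-1/2}+\mathbf 1\{|x_j|>\sqrt{2\log n}\}\Big),$$
and the mean of the right side tends to zero. It follows that $\mathbb E_{\Pi_n}u^\top\theta=o_P(\epsilon)$. Thus $\mathbb E_{\Pi_n}R(1,\theta)>0$ with probability tending to one.

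The posterior is a product, so it belongs to $\mathcal Q$ and attains $\mathcal L(0)$. Inserting it in $\mathcal L(1,s)$ gives $\varrho(1,s)\ge\mathbb E_{\Pi_n}R(1,\theta)$ for all $s>0$. Since $\varrho(0,s)=0$, all the rules in (i) choose action $0$. ∎

**Proof of Theorem 5.2.** Let $\Pi_\pm$ have density proportional to $e^{\mp n\epsilon^2\theta}$ on $[-1,1]$, and let $\theta_0^\pm=\pm\epsilon^2$. Both densities are at least $e^{-2n\epsilon^2}/2$ on $[-1,1]$, and $|\theta_s|\le3/4$.

For $Q$ uniform on $[\theta_s-1/n,\theta_s+1/n]$, we get $\mathrm{KL}(Q\|\Pi_\pm)\le\log n+2n\epsilon^2$ and $D=1/(6n^2)$. So Assumption 3.2 holds with $\epsilon_n^2=4\epsilon^2$.

The posterior density on $[-1,1]$ is proportional to $\exp\{-n\theta^2/2+n\theta(\mathbb P_n\xi\mp\epsilon^2)\}$. Under both pairs, $\mathbb P_n\xi\mp\epsilon^2\sim N(0,1/n)$. The chosen action therefore has the same law under both. The optimal actions are opposite, and the wrong action has gap $2\epsilon^2$. ∎

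### A.6 Proofs in Section 6

**Proof of Theorem 6.1.** We use Proposition 4.3 with $\eta=F$ and $w_a(y)=(c_o+c_u)\mathbf 1\{y<a\}/g(y)$.

*The path lies in the model.* On $[a,1]$ we have $\eta_s=F_0$. On $[0,a)$, the function $\eta_s$ is uniformly Lipschitz, with almost-everywhere derivative
$$F_0'\,\partial_u\Upsilon+s\,w_a'\,\partial_t\Upsilon\ge c/2$$
for small $|\bar s|$, because $\partial_u\Upsilon(u,0)=1$. At $a$ it jumps upward, because $\Upsilon(u,t)\le u$ for $t\le0$. So $\eta_s$ is the restriction of a distribution function. For small $|\bar s|$, its values lie in $[c/2,1-c/2]$.

*Prior mass.* Let $F^*(y)=\eta_s(\lfloor Jy\rfloor/J)$ on $[0,1)$, and place the remaining mass at $2$. Its weights satisfy $\omega_j^*\ge c/(2J)$. Since $a$ is a grid point, $|F^*-\eta_s|\lesssim1/J$ on $[0,1)$. Hence $\chi^2(P_{\eta_s}\|P_{F^*})\lesssim J^{-2}$.

Take $Q=\mathrm{Dirichlet}(n^3\omega^*)$. The digamma function satisfies $\log y-1/y\le\operatorname{dg}(y)\le\log y$. So, for large $n$, we have $\mathbb E_Q\log\omega_j\ge\log\omega_j^*-1/n$, and hence
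$$m(Q,\xi)\ge\log p_{F^*}(\xi)-1/n .$$
Also $\mathbb E_QR(a,F)=R(a,F^*)$, since the risk is affine in $\omega$. Proposition 4.1, applied to the point mass at $F^*$, now gives $\log\mathbb E_0e^D\lesssim J^{-2}+1/n$.

Put $f(y)=\log\Gamma(y)-(y-1)\operatorname{dg}(y)+y$. By Stirling's formula, $f(y)=\frac12\log y+O(1)$ for $y\ge1$. The entropy of $Q$ equals
$$\sum_jf(n^3\omega_j^*)-f(n^3)-J\operatorname{dg}(n^3)=O(J\log n).$$
The prior density is $J!\ge1$, so $\mathrm{KL}(Q\|\Pi)\lesssim J\log n$.

Thus the strong form of Assumption 3.2 holds with $\epsilon_n^2\asymp(\log n/n)^{2/3}$. Theorem 4.3 gives the expansion. Theorem 4.2(ii) applies because $\sigma_a^2\gtrsim a$. ∎

**Proof of Theorem 6.2.** Let $u=\Sigma^{-1}a$, $U=X^\top u$ and $v=a^\top u=\operatorname{Var}U\in[1/K,K]$. Take $\theta_s=\theta_0+su$ for $0\le s\le1/(4K)$. Then $\|\theta_s\|\le5/4$, so the truncation is inactive along the path. We have $\Lambda(z,\cdot)=zeU-z^2U^2/2$ and
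$$G(z,\cdot)=a^\top\theta_0+eU+z(v-U^2/2).$$
Assumption 3.3 therefore holds with $r=1$ and $B$ depending only on $K$. Moreover, $G$ is affine in $z$.

*Assumption 3.1.* For $\theta\neq\theta_s$, put $A=X^\top(\theta-\theta_s)$, $t^2=\operatorname{Var}A$ and $c=a^\top(\theta-\theta_s)=\operatorname{Cov}(A,U)$. Integrate first over $e$, then over $U$ given $A$, and then over $A$. This gives
$$\mathbb E_0\sqrt{p_\theta/p_s}=\mathbb E\,e^{-A^2/8-sAU/2}=V^{-1/2},\qquad V=(1+sc/2)^2+(1-s^2v)\,t^2/4,$$
provided that $V>0$. Since $t^2\ge c^2/v$ and $s^2v\le1$,
$$V\ge1+sc+\frac{c^2}{4v}\ge1+sc+sc^2>0 .$$
The truncation gives $|\Delta R|\le\min(|c|,13/4)$ and $\Delta R\le c+(|c|-3/4)_+\le c+c^2/3$. In particular $|s\Delta R|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and $s\le1/4$,
$$e^{s\Delta R}\le1+sc+sc^2/3+s^2c^2\le V .$$
This is Assumption 3.1 with $\alpha=1/2$.

*Assumption 3.2.* Let $S=\operatorname{supp}\theta_0\cup\operatorname{supp}u$. Give $Q$ the factors $N(\theta_{s,j},n^{-2})$ on $S$ and $\delta_0$ elsewhere. Then
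$$\mathrm{KL}(Q\|\Pi)\le2+2q\log p+\|\theta_s\|^2/2,\qquad D\le\frac{\|X_S\|^2}{2n^2}+\frac1n .$$
For $n^2\ge2K$, it follows that $\log\mathbb E_0e^D\le Kq/n^2+1/n$. So we may take $\epsilon_n^2=C_Kq\log p/n$, and Theorem 4.2(i) gives the expansion.

Since $G$ is affine, the term $O_P(k^{-2})$ in (A.8) is absent. Hence $\hat\sigma_a^2=2v-\mathbb P_nU^2+O_P(\epsilon_n^2)=v+o_P(1)$. As $\operatorname{Var}(eU)=v$, the normal limit follows. ∎

**Proof of Theorem 6.3.** Proposition 4.3 gives Assumptions 3.1 and 3.3, with
$$\theta_s=\Psi^{-1}\big(\Upsilon(\Psi(\theta_0),sw_a)\big).$$
This is a smooth function of the bounded pair $(\theta_0,sw_a)$, so the path lies in a fixed ball of $C^\beta$. Since $\Psi'\le1/4$ and $1/\{\Psi(y)(1-\Psi(y))\}\le4e^{|y|}$,
$$\chi^2(P_{\theta_s}\|P_\theta)\le\frac14\int(\theta-\theta_s)^2e^{|\theta|}\,d\nu.\tag{A.9}$$

For (ii), let $Q$ be the prior conditioned on $\|\theta-\theta_s\|_\infty\le\epsilon$. Then $\mathrm{KL}(Q\|\Pi)\le n\epsilon^2$, and (A.9) is $O(\epsilon^2)$ on the support of $Q$. Proposition 4.1 gives the claim.

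For (i), take $2^J\asymp(n/\log n)^{1/(2\beta+d)}$. We use two standard wavelet estimates [9, Section 4.3]. The projection of $\theta_s$ at resolution $J$ has uniform error $O(2^{-J\beta})$. The sum of the squared basis functions up to that resolution is uniformly $O(2^{Jd})$.

Let $Q$ select this resolution, with independent Gaussian coefficients centred at those of $\theta_s$ and of variance $1/n$. Then $\mathrm{KL}(Q\|\Pi)\lesssim2^{Jd}\log n$. Under $Q$, the variable $\theta(y)-\theta_s(y)$ is Gaussian with mean $O(2^{-J\beta})$ and variance $O(2^{Jd}/n)$, uniformly in $y$. By (A.9) and the Cauchy–Schwarz inequality,
$$\mathbb E_Q\chi^2(P_{\theta_s}\|P_\theta)\lesssim2^{-2J\beta}+2^{Jd}/n .$$
Proposition 4.1 now gives the stated $\epsilon_n$. For $\beta>d/2$ we have $\epsilon_n^2\log^2n=o(n^{-1/2})$. Theorem 4.2 then gives efficiency, the interval, and $\max_a|\hat R(a)-R(a,\theta_0)|=O_P(n^{-1/2})$ over a fixed finite $\mathcal A$. The last bound implies the claim about the optimality gap. ∎
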